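\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\SC}{\mathrm{SC}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{A Short Proof that Taxes Match the Approximation\\ Threshold of Semi-Convex Congestion Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Paccagnan and Gairing determined how well the minimum social cost can be approximated in atomic congestion games with non-decreasing, semi-convex resource costs. Every factor below an explicit Poisson ratio $\rho$ is NP-hard to achieve, while efficiently computable taxes bring the price of anarchy down to $\rho+\varepsilon$. We give short proofs of both statements. Hardness follows from an explicit reduction from ordinary Label Cover, in which the load of a random resource is either constant or close to Poisson. The taxes are the solutions of small linear programs, whose value we bound with one integral formula from Stein's method. When the resource costs are given as rational numbers, the proof also removes the $\varepsilon$.
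\end{abstract}

\section{Introduction}

In the congestion games of \citet{Ros73}, agents choose sets of resources, and a resource becomes more expensive as more agents use it. A planner who wants a low total cost faces two obstacles. Good allocations are hard to compute, and selfish agents need not adopt them. \citet{PG21} proved that, for non-decreasing semi-convex costs, the second obstacle adds nothing to the first in the worst case:

\begin{quote}
\emph{Unless $\mathsf{P}=\mathsf{NP}$, a planner who may only levy taxes can guarantee, up to an arbitrarily small error, as good a ratio as any polynomial time algorithm that dictates the allocation.}
\end{quote}

This result consists of a hardness theorem and a matching taxation theorem. We give simpler proofs of both, in their full generality.

\subsection*{Significance and comparison with the existing proof}

The original proof is the only one we know of in this generality. Its hardness part starts from a form of Label Cover with a strengthened soundness guarantee. It then builds a cost-dependent \emph{partitioning system} by the probabilistic method, using negative association, concentration and a union bound. A further lemma passes from binomial to Poisson expectations through the convex order, and an infinite or unattained threshold is treated separately. Our reduction starts from ordinary Label Cover and is given by one formula. Its analysis is a single coupling, which covers all cases.

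The original taxation part minimizes a sum of Poisson expectations, each an infinite series, and inserts the minimizer into an explicit sum that defines the taxes. Most of the work lies in showing that the taxes are non-negative and the taxed costs non-decreasing. This takes several pages of manipulations of double sums. We write the taxed cost as an integral of marginal costs. Monotonicity can be read off the integrand, and non-negativity follows from it in one line. The integral is used only in the analysis: the mechanism solves linear programs and never evaluates a series.

We use two substantial outside results: the hardness of Label Cover and the polynomial time solvability of linear programs. The original proof relies on a stronger form of each.

\subsection{Congestion games and taxation mechanisms}

A congestion game has agents $[N]=\{1,\dots,N\}$, a finite set $\R$ of resources with costs $\ell_r:\N\to\mathbb{R}_{>0}$, and action sets $\A_i\subseteq 2^{\R}$. An allocation is a tuple $a=(a_1,\dots,a_N)$ with $a_i\in\A_i$. The load $|a|_r$ is the number of agents whose action contains $r$. Put $c_r(x)=x\ell_r(x)$ and $c_r(0)=0$. The social cost and its minimum are
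\[
\SC(a)=\sum_{r\in\R}c_r(|a|_r),\qquad \OPT=\min_a \SC(a).
\]

\paragraph{Taxation mechanisms.}
A taxation mechanism reads a game and returns taxes $\tau_r:[N]\to\mathbb{R}_{\ge0}$. Taxes do not count towards the social cost, but agent $i$ now pays
\[
C_i(a)=\sum_{r\in a_i}\bigl[\ell_r(|a|_r)+\tau_r(|a|_r)\bigr].
\]
A random allocation $a$ is a \emph{coarse correlated equilibrium} if $\E\,C_i(a)\le \E\,C_i(a_i',a_{-i})$ for all $i$ and all $a_i'\in\A_i$. Pure Nash, mixed Nash and correlated equilibria are special cases. A mechanism has \emph{price of anarchy} at most $\gamma$ on a class of games if $\E\,\SC(a)\le\gamma\,\OPT$ for every game in the class and every coarse correlated equilibrium of the taxed game.

\begin{assumption}\label{ass}
The cost $\ell:\N\to\mathbb{R}_{>0}$ is non-decreasing, and $c(x)=x\ell(x)$ is convex on $\N$ (that is, $\ell$ is semi-convex).
\end{assumption}

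\paragraph{Notation and input.}
Let $\N=\{1,2,\dots\}$, $\N_0=\N\cup\{0\}$ and $\Delta c(x)=c(x+1)-c(x)$. Under Assumption~\ref{ass}, $\Delta c$ is non-decreasing on all of $\N_0$, because $\Delta c(1)-\Delta c(0)=2(\ell(2)-\ell(1))$. Products such as $x\tau(x)$ are zero at $x=0$. We write $P_s$ for a Poisson variable with mean $s\ge0$, and define
\begin{equation}\label{eq:rho}
\rho_\ell=\sup_{k\in\N}\frac{\E\,c(P_k)}{c(k)}\in(0,\infty].
\end{equation}
Action sets are listed in the input. The costs are \emph{given exactly} if the values $\ell_r(1),\dots,\ell_r(N)$ are rational and also listed. To include irrational values, we say that the costs are \emph{given approximately} if these values can be computed in polynomial time to any fixed relative accuracy.

\subsection{Our contributions}

Our contribution is the proofs of the three statements below. Apart from the small strengthenings noted, the statements are due to \citet{PG21}.

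\paragraph{Hardness of minimizing the social cost.}
The first theorem holds without Assumption~\ref{ass}, which the original statement includes.

\begin{theorem}\label{thm:hard}
Fix $\ell:\N\to\mathbb{R}_{>0}$ and a real number $1\le\gamma<\rho_\ell$. It is NP-hard to approximate the minimum social cost within the factor $\gamma$ in congestion games where every resource has cost $\ell$. In particular, if $\rho_\ell=\infty$, then every constant factor is NP-hard.
\end{theorem}

\paragraph{Matching taxes.}
The second theorem was originally stated with $\rho+\varepsilon$ in all cases.

\begin{theorem}\label{thm:tax}
Let $\mathcal{L}$ be a set of costs satisfying Assumption~\ref{ass}, with $\rho=\sup_{\ell\in\mathcal{L}}\rho_\ell<\infty$. For congestion games with costs in $\mathcal{L}$, there is a polynomial time taxation mechanism with price of anarchy at most
\begin{itemize}
\item[(i)] $\rho$, if the costs are given exactly;
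\item[(ii)] $\rho+\varepsilon$, for any fixed $\varepsilon>0$, if the costs are given approximately.
\end{itemize}
\end{theorem}

For $\rho=\infty$ these bounds would be vacuous, so finiteness is no restriction.

\paragraph{Matching algorithms.}
The inequality behind Theorem~\ref{thm:tax} also gives a centralized algorithm, with no need to compute an equilibrium.

\begin{corollary}\label{cor:alg}
Under the hypotheses of Theorem~\ref{thm:tax}, a deterministic polynomial time algorithm finds an allocation of social cost at most $\rho\,\OPT$ in case (i), and at most $(\rho+\varepsilon)\OPT$ in case (ii).
\end{corollary}

\subsection{Related work}

\paragraph{Computational lower bounds.}
Earlier hardness results for the social cost were obtained by \citet{MS12} and \citet{Rou14}. The tight reduction of \citet{PG21} follows those of \citet{DMMS20} and \citet{BFF21} for concave coverage problems. We go back to the product set system that \citet{Fei98} used for maximum coverage; see also the account in \citet[Appendix A]{CKL22}. For $k=1$, our construction is essentially that system. \citet[Appendix D]{CGKLL19} apply it to ordinary Label Cover, with several copies of each left vertex, again for maximum coverage. Here each copy gets its own coordinates, which produces any desired load $k$. We then use the inequality of \citet{LeC60} to control the whole distribution of the load, and thus every cost function at once.

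\paragraph{Taxation mechanisms.}
\citet{CKK10} obtained the factor $2$ for linear costs, and \citet{BV19} obtained the Bell numbers for polynomial costs. \citet{PCFM21} use linear programs to find the best taxes that depend only on a resource's own cost. From \citet{PG21} we keep two ideas: a smoothness argument \citep{Rou15} in which agents deviate to a fractional solution, and the recursion \eqref{eq:stein} below. \citet{FGP23} extend that approach to weighted games, and deduce their hardness result from the unweighted one.

Our shortcut comes from recognizing the recursion as the Stein equation of the Poisson distribution \citep{Che75}. The integral \eqref{eq:f} is, after a change of variable, the solution of this equation that \citet{Bar88} obtained from the immigration--death process. Reading properties of the solution off such a representation is standard in Stein's method; see, for example, \citet{BX01}. We prove what we need directly.

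\paragraph{Approximation algorithms.}
\citet{MS18} round a linear relaxation to minimize convex costs of loads. The relaxation \eqref{eq:relax} is the convex counterpart of the one in \citet{BFF21}, who also show that the worst Poisson ratio can be sought among integer means.

\subsection{Roadmap}

Section~\ref{sec:hard} proves Theorem~\ref{thm:hard}. Section~\ref{sec:tax}, which can be read independently, proves Theorem~\ref{thm:tax} and Corollary~\ref{cor:alg}. Section~\ref{sec:concl} concludes.

\section{NP-hardness of approximation}\label{sec:hard}

We construct games with the following gap. Either some allocation gives every resource load $k$, or in every allocation the load of a random resource is distributed almost like $P_k$.

\subsection{Background tools}

A \emph{Label Cover} instance is a bipartite graph with left vertices $W$ and right vertices $U$, together with a map $\pi_{wu}:[\alpha]\to[\beta]$ for each edge $(w,u)$. We write $\Gamma(u)$ for the set of neighbours of $u\in U$, and require $|\Gamma(u)|=h$ for all $u$. A labeling $\sigma$ assigns labels in $[\alpha]$ to $W$ and labels in $[\beta]$ to $U$. It satisfies the edge $(w,u)$ if $\pi_{wu}(\sigma(w))=\sigma(u)$.

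The following is the standard consequence of the PCP theorem \citep{AS98,ALMSS98} and parallel repetition \citep{Raz98}. Regularity comes from starting with the problem 3SAT-5 of \citet[Section 2]{Fei98}.

\begin{proposition}\label{prop:lc}
For every $\delta>0$ there are constants $\alpha,\beta,h$ for which it is NP-hard to distinguish Label Cover instances of the following two kinds.
\begin{itemize}
\item[] \textup{\texttt{YES}:} some labeling satisfies all edges.
\item[] \textup{\texttt{NO}:} every labeling satisfies at most a fraction $\delta$ of the edges.
\end{itemize}
\end{proposition}

\begin{lemma}[\citealp{LeC60}]\label{lem:lecam}
A sum $X$ of independent Bernoulli variables with means $q_1,\dots,q_n$ can be coupled with a Poisson variable $P$ of the same mean so that $\Pr[X\ne P]\le\sum_j q_j^2$.
\end{lemma}

\begin{proof}
Since $1-q\le e^{-q}$, the Bernoulli law with mean $q$ exceeds the Poisson law with mean $q$ only at the point $1$. The excess is $q-qe^{-q}\le q^2$, so the two can be coupled to differ with probability at most $q^2$. Do this independently for each summand, and let $P$ be the sum of the Poisson variables.
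\end{proof}

\subsection{Reduction}

Fix $\ell$ and $\gamma<\rho_\ell$. By \eqref{eq:rho}, some $k\in\N$ has $\E\,c(P_k)>\gamma c(k)$, where the left side may be infinite. By monotone convergence, we can choose first $M<\infty$ and then $\delta>0$ so that
\begin{equation}\label{eq:param}
\E\min\{c(P_k),M\}-Mk\delta>\gamma\,c(k).
\end{equation}
Given a Label Cover instance from Proposition~\ref{prop:lc} for this $\delta$, define the following game.
\begin{itemize}
\item The agents are the pairs $(w,m)\in W\times[k]$.
\item The resources are the pairs $(u,g)$, where $u\in U$ and $g:[k]\times[\beta]\to\Gamma(u)$ is any function. All have cost $\ell$.
\item Agent $(w,m)$ has one action for each label $b\in[\alpha]$, namely
\[
\bigl\{(u,g)\;:\;w\in\Gamma(u),\ \ g(m,\pi_{wu}(b))=w\bigr\}.
\]
\end{itemize}
There are $|\R|=h^{k\beta}|U|$ resources, so the game is built in polynomial time.

\subsection{Proof of Theorem~\ref{thm:hard}}

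An allocation $a$ is described by maps $\sigma_1,\dots,\sigma_k:W\to[\alpha]$, where $\sigma_m(w)$ is the label chosen by agent $(w,m)$. For each $u$ and $m$, the sets
\[
S^u_{m,j}=\{w\in\Gamma(u):\pi_{wu}(\sigma_m(w))=j\},\qquad j\in[\beta],
\]
partition $\Gamma(u)$. An agent $(w,m)$ with $w\in S^u_{m,j}$ uses $(u,g)$ exactly when $g(m,j)=w$. Hence
\begin{equation}\label{eq:load}
|a|_{(u,g)}=\sum_{m=1}^k\sum_{j=1}^\beta \mathbf{1}\bigl[g(m,j)\in S^u_{m,j}\bigr].
\end{equation}

\subsubsection{Completeness}

In a \texttt{YES} instance, let $\sigma$ satisfy all edges, and take every $\sigma_m$ equal to $\sigma$ on $W$. Then $S^u_{m,j}$ is all of $\Gamma(u)$ for $j=\sigma(u)$, and is empty otherwise. By \eqref{eq:load} every load is $k$, so $\OPT\le c(k)|\R|$.

\subsubsection{Soundness}

In a \texttt{NO} instance, fix any allocation $a$, and let $X$ be the load of a uniformly random resource $(u,g)$. Then $u$ is uniform in $U$. Given $u$, the values $g(m,j)$ are independent and uniform in $\Gamma(u)$. So, given $u$, the summands in \eqref{eq:load} are independent Bernoulli variables with means $q^u_{m,j}=|S^u_{m,j}|/h$, and $\sum_j q^u_{m,j}=1$ for each $m$. Applying Lemma~\ref{lem:lecam} for each $u$ couples $X$ with $P_k$ so that
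\[
\Pr[X\ne P_k]\le\sum_{m=1}^k\E_u\sum_j (q^u_{m,j})^2\le\sum_{m=1}^k\E_u\max_j q^u_{m,j}\le k\delta .
\]
For the last step, label the left vertices by $\sigma_m$, and give each $u$ a label $j$ that maximizes $q^u_{m,j}$. This labeling satisfies exactly a fraction $\E_u\max_j q^u_{m,j}$ of the edges, which is therefore at most $\delta$. Since $c\ge0$, it follows from \eqref{eq:param} that
\[
\frac{\SC(a)}{|\R|}=\E\,c(X)\ge\E\min\{c(P_k),M\}-M\Pr[X\ne P_k]>\gamma\,c(k).
\]
Thus $\OPT>\gamma\,c(k)|\R|$, and a $\gamma$-approximation distinguishes \texttt{YES} from \texttt{NO} instances.\footnote{Irrational costs cause no difficulty. All loads are at most $k\beta$, and \eqref{eq:param} holds with constant slack, so fixed rational approximations of $c(1),\dots,c(k\beta)$ suffice for the comparison.}\qed

\subsection{The factor for polynomial costs}

For $j\in\N$, the moment $\E P_k^{\,j}$ is a polynomial in $k$ of degree $j$. Its coefficients are Stirling numbers of the second kind, which sum to the Bell number $\mathcal{B}(j)$. Hence $\E P_k^{\,j}\le\mathcal{B}(j)k^j$ for $k\in\N$, with equality at $k=1$. So among non-zero polynomials $\ell$ of degree at most $d$ with non-negative coefficients, the largest value of $\rho_\ell$ is $\mathcal{B}(d+1)$, attained by $x^d$. For $\ell(x)=\theta_1x+\theta_0$ with such coefficients, $\E P_k^2=k^2+k$ gives $\rho_\ell=1+\theta_1/(\theta_0+\theta_1)$. These are the special cases listed by \citet{PG21}.

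\section{Taxes match the hardness factor}\label{sec:tax}

We first give linear inequalities on the taxes that bound the cost of all equilibria. We then exhibit a good solution of these inequalities, and finally let a linear program find one that is at least as good.

\subsection{A sufficient condition on the taxes}

Consider one resource with cost $\ell$, and a target load $v\ge0$. Call a number $\lambda$ and a tax $\tau:[N]\to\mathbb{R}_{\ge0}$ \emph{feasible for} $(\ell,v)$ if
\begin{equation}\label{eq:feas}
v\,\bigl[\ell(j)+\tau(j)\bigr]\le\lambda+x\,\tau(x)\qquad\text{for all } j\in[N] \text{ and } x\in\{j-1,j\}.
\end{equation}
Here $x$ stands for the current load, and $j$ for the load seen by a deviating agent. The condition says that the cost of the deviations exceeds the current tax revenue by at most $\lambda$. The next lemma does not need Assumption~\ref{ass}.

\begin{lemma}\label{lem:smooth}
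Let $y_i$ be a probability distribution on $\A_i$ for each $i$, and let $v_r=\sum_i\Pr_{a_i'\sim y_i}[r\in a_i']$. If $(\lambda_r,\tau_r)$ is feasible for $(\ell_r,v_r)$ for each $r$, then every allocation $a$ satisfies
\begin{equation}\label{eq:smooth}
\SC(a)\le\sum_r\lambda_r+\sum_i\Bigl[C_i(a)-\E_{a_i'\sim y_i}C_i(a_i',a_{-i})\Bigr].
\end{equation}
In particular, every coarse correlated equilibrium has expected social cost at most $\sum_r\lambda_r$.
\end{lemma}

\begin{proof}
Write $x_r=|a|_r$. An agent who unilaterally switches to an action containing $r$ sees a load in $J_r=\{x_r,x_r+1\}\cap[N]$ on that resource. By \eqref{eq:feas},
\[
\sum_i\E_{a_i'\sim y_i}C_i(a_i',a_{-i})\le\sum_r v_r\max_{j\in J_r}\bigl[\ell_r(j)+\tau_r(j)\bigr]\le\sum_r\lambda_r+\sum_r x_r\tau_r(x_r).
\]
The last sum is the tax revenue $\sum_iC_i(a)-\SC(a)$, which gives \eqref{eq:smooth}. At a coarse correlated equilibrium, each bracket in \eqref{eq:smooth} has non-positive expectation.
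\end{proof}

\subsection{Existence of good taxes}

\begin{lemma}\label{lem:exist}
Let $\ell$ satisfy Assumption~\ref{ass} with $\rho_\ell<\infty$, and put $p(s)=\E\,c(P_s)$. Then $p$ is finite and convex on $[0,\infty)$. For every $v\ge0$ there is a tax $\tau$ such that $(p(v),\tau)$ is feasible for $(\ell,v)$.
\end{lemma}

\begin{proof}
Since $\rho_\ell<\infty$, the power series $F(s)=\sum_{n\ge0}c(n)s^n/n!$ converges at every positive integer, and hence everywhere. For $m\in\N_0$, the function $\E\,c(m+P_s)=e^{-s}F^{(m)}(s)$ is therefore smooth in $s$, with derivative $\E\,\Delta c(m+P_s)$. In particular, $p''(s)=\E\,\Delta^2c(P_s)\ge0$.

Let $B_{x,t}$ count the successes in $x$ independent trials of probability $t$, independent of $P_s$. The function $\E\,c(B_{x,t}+P_s)$ is a polynomial in $t$ whose coefficients are smooth in $s$, and
\begin{equation}\label{eq:deriv}
\begin{aligned}
\partial_s\,\E\,c(B_{x,t}+P_s)&=\E\,\Delta c(B_{x,t}+P_s),\\
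\partial_t\,\E\,c(B_{x,t}+P_s)&=x\,\E\,\Delta c(B_{x-1,t}+P_s).
\end{aligned}
\end{equation}
The second identity holds because the expectation is affine in the success probability of each of the $x$ trials, with slope $\E\,\Delta c(B_{x-1,t}+P_s)$.

Define the taxed cost $f$ and the tax $\tau$ on $\N$ by
\begin{equation}\label{eq:f}
f(x)=\int_0^1\E\,\Delta c\bigl(B_{x-1,t}+P_{(1-t)v}\bigr)\,dt,\qquad \tau(x)=f(x)-\ell(x).
\end{equation}
Then $f$ is non-decreasing, because $\Delta c$ is non-decreasing and one more trial can only increase its argument.

As $t$ goes from $0$ to $1$, the quantity $\E\,c(B_{x,t}+P_{(1-t)v})$ goes from $p(v)$ to $c(x)$. Integrating its derivative, given by \eqref{eq:deriv}, yields $c(x)-p(v)=xf(x)-vf(x+1)$. Equivalently,
\begin{equation}\label{eq:stein}
vf(x+1)=p(v)+x\,\tau(x)\qquad\text{for all }x\in\N_0.
\end{equation}
The case $x=0$ reads $vf(1)=p(v)$. Hence $x\tau(x)=v[f(x+1)-f(1)]\ge0$, so the tax is non-negative. Finally, $vf(j)\le vf(x+1)$ for $j\le x+1$, so \eqref{eq:stein} gives \eqref{eq:feas} with $\lambda=p(v)$.
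\end{proof}

\subsection{The mechanism}

The mechanism has two steps.

\medskip\noindent\emph{Step 1: target loads.} Solve the following linear program, in which each $y_i$ is a probability vector on $\A_i$ and each $z_r$ is a probability vector on $\{0,\dots,N\}$:
\begin{equation}\label{eq:relax}
\begin{aligned}
\min\quad&\sum_r\sum_{j=0}^N z_r(j)\,c_r(j)\\
\text{subject to}\quad& v_r=\sum_{j=0}^N j\,z_r(j)=\sum_i\ \sum_{a_i\in\A_i:\,r\in a_i}y_i(a_i)\qquad\text{for all }r\in\R.
\end{aligned}
\end{equation}

\noindent\emph{Step 2: taxes.} For each $r$, find a pair $(\lambda_r,\tau_r)$ feasible for $(\ell_r,v_r)$ with $\lambda_r$ as small as possible. Levy $\tau_r$.

\begin{proof}[Proof of Theorem~\ref{thm:tax}]
(i) For each resource, Step 2 is a linear program in $N+1$ variables. It is feasible by Lemma~\ref{lem:exist}, and bounded because \eqref{eq:feas} with $x=0$ forces $\lambda_r\ge0$. So both steps can be carried out exactly in polynomial time.

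Point masses on an optimal allocation and on its loads show that \eqref{eq:relax} has value at most $\OPT$. Let $p_r(s)=\E\,c_r(P_s)$. By \eqref{eq:rho} and $p_r(0)=0$, we have $p_r(j)\le\rho\,c_r(j)$ for all $j\in\N_0$. Lemma~\ref{lem:exist} and Jensen's inequality now give
\begin{equation}\label{eq:chain}
\sum_r\lambda_r\le\sum_r p_r(v_r)\le\sum_{r,j}z_r(j)\,p_r(j)\le\rho\sum_{r,j}z_r(j)\,c_r(j)\le\rho\,\OPT .
\end{equation}
The claim follows from Lemma~\ref{lem:smooth}.

(ii) Choose $\eta>0$ with $(1+\eta)^2\rho\le\rho+\varepsilon$. Run both steps with rational costs $\tilde\ell_r$ that satisfy $\ell_r\le\tilde\ell_r\le(1+\eta)\ell_r$ on $[N]$. These need not satisfy Assumption~\ref{ass}, since we apply Lemma~\ref{lem:exist} only to $\ell_r$. Multiplying a feasible pair for $(\ell_r,v_r)$ by $1+\eta$ gives a feasible pair for $(\tilde\ell_r,v_r)$, so the first inequality in \eqref{eq:chain} loses at most a factor $1+\eta$. So does the last, because the new objective in \eqref{eq:relax} lies between the true one and $1+\eta$ times the true one. Thus $\sum_r\lambda_r\le(\rho+\varepsilon)\OPT$. A feasible pair for $(\tilde\ell_r,v_r)$ is also feasible for $(\ell_r,v_r)$, so Lemma~\ref{lem:smooth} applies to the true game.
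\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:alg}]
Draw the actions $a_i\sim y_i$ independently, with $y$ from Step 1. Then $(a_i',a_{-i})$ has the same law as $a$, so each bracket in \eqref{eq:smooth} has mean zero and $\E\,\SC(a)\le\sum_r\lambda_r$. Now fix the actions one agent at a time, never increasing the conditional expectation of $\SC$. These expectations can be computed in polynomial time: each load is a sum of independent Bernoulli variables, whose law is found by repeated convolution. In case (ii), do this in the game with costs $\tilde\ell_r$, whose social cost is at least the true one.
\end{proof}

\subsection{Comparison with the original mechanism}

For $v>0$, unrolling \eqref{eq:stein} gives
\[
f(x)=\frac{(x-1)!}{v^x}\sum_{n=0}^{x-1}\bigl[p(v)-c(n)\bigr]\frac{v^n}{n!},
\]
and for $v=0$ it gives $f=\ell$. So \eqref{eq:f} is exactly the family of taxes of \citet{PG21}. They choose $y$ to minimize $\sum_rp_r(v_r)$, and an optimal allocation shows that this minimum is at most $\rho\,\OPT$. Lemmas~\ref{lem:smooth} and~\ref{lem:exist}, with $\lambda_r=p_r(v_r)$, therefore also prove the guarantee for their specific mechanism. Its price of anarchy is at most $\rho$, or at most $(1+\xi)\rho$ if the minimum is found within a factor $1+\xi$.

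\section{Discussion and conclusions}\label{sec:concl}

The two proofs show where each hypothesis is needed. Hardness is a statement about the distribution of loads, and needs no property of the cost beyond positivity. For the taxes, Assumption~\ref{ass} enters only through the monotonicity of $\Delta c$, which makes $p$ convex and $f$ non-decreasing.

Like the original mechanism, ours extends to network games, where the actions are the paths between given terminals. In \eqref{eq:relax}, replace each $y_i$ by a unit flow. Flow decomposition gives a distribution on paths whose edge marginals are at most the flow, and the proof of Lemma~\ref{lem:smooth} only needs $v_r$ to be an upper bound on the expected load. Our reduction does not produce network games, and we make no hardness claim for them.

\end{document}
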